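# The exact minimax risk of density estimation with locally identically distributed data

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a density in a Sobolev ball on $\mathbf R^p$, in mean integrated squared error, from observations whose densities drift away from the target. Dependence is restricted only by a bound on a weighted sum of pairwise $\beta$- or $\alpha$-mixing coefficients. Klemelä (2006) proved an upper bound for the rate in such a model. We determine the minimax risk up to a factor $1+o(1)$. The result covers both kinds of mixing, general localizing weights subject to a second moment condition, and every drift profile whose weighted average is at most of the order of the estimation error.

The risk is the value of a deterministic variational problem. It is attained by a time localized kernel estimator whose kernel may vary with time and uses the parameters of the class. Under $\beta$-mixing and negligible drift, Pinsker's formula at an explicit effective sample size is a lower bound, but in general it is not attained. For integer smoothness $s$ it is attained only when $s=1$ and $p\le3$.

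**Key Words:** Distribution drift, exact constant, kernel estimator, minimax risk, mixing coefficients.

**Short title:** Exact risk with locally identically distributed data

## 1 Introduction

Let $X^1,\dots,X^T\in\mathbf R^p$ have densities $f_1,\dots,f_T$, and let them be recorded at points of time or space. The target is a density $g$ which is close to $f_t$ for observations made near a point of interest. Klemelä (2006) expresses nearness by weights $r_t\ge0$, obtained by applying a rate function to the distance from that point.

His main result, Theorem 2, bounds the mean integrated squared error of a time localized kernel estimator by $O(T^{-2s/(2s+p)})$. It assumes that the derivatives of order $s$ of the $f_t$ are bounded in $L_2$, that $T^{-1}\sum r_t\|f_t-g\|_2=O(T^{-1/2})$, and that $T^{-1}\sum r_tr_u\beta(X^t,X^u)$ is bounded. The version for $\alpha$-mixing needs a decay exponent above 2, compact supports, and a condition on joint densities. No lower bound is given, and the best weights and kernel are left open.

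We replace this order bound by the exact asymptotic minimax risk, in a larger model. Only $g$ has to be smooth. The drift may be as large as the estimation error, the window may shrink, and $\alpha$-mixing needs no extra conditions. Theorem 1 gives the risk in general. Theorem 2 reduces it, for a uniform window, to a problem about one kernel. Theorem 3 shows that, even without drift, the constant is generally not Pinsker's.

Orders of convergence are known in related models. For stationary data, summable coefficients give the independent rate: see Viennet (1997) for $\beta$-mixing, and Rio (2017, Chapter 1) for $\alpha$-mixing, whose Fourier bound on the variance we use. Mazzetto and Upfal (2023) found the minimax order for independent drifting observations. Exact constants for i.i.d. samples are due to Efroimovich and Pinsker (1982), Golubev (1992) and Schipper (1996); see Rigollet and Tsybakov (2007) for $\mathbf R^p$. Butucea and Neumann (2005) recovered the classical constant for discretely observed diffusions. We know of no earlier exact constant for the present model.

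Our Gaussian prior follows Pinsker (1980). Saddle points between a linear filter and unknown second moments are also classical; see Kassam and Poor (1985), Donoho, Liu and MacGibbon (1990), and Juditsky and Nemirovski (2018). The new part is a passage in both directions between mixing coefficients and Gaussian noise. A random rearrangement of space turns any admissible dependence into a stationary noise covariance. Conversely, every such covariance is asymptotically realized by a sample which obeys the mixing bound and is no more informative than the Gaussian experiment.

The least favourable samples are triangular arrays whose dependence is spread over many pairs. We claim no lower bound for the smaller classes in which a decay is prescribed at every lag. We do not study adaptation.

Section 2 contains the model and the three theorems. Section 3 treats consecutive observations.

We write $\tilde u(\omega)=\int e^{i\omega\cdot x}u(x)\,dx$ and $d\mathsf m=(2\pi)^{-p}d\omega$. The $L_2$ norm is $\|u\|$, and $|u|_s^2=\int|\omega|^{2s}|\tilde u|^2d\mathsf m$. The relation $a_T\sim b_T$ means that the ratio tends to one, and $a_T\asymp b_T$ that it stays between positive constants. For symmetric matrices, $\succeq$ is the positive semidefinite order.

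## 2 Estimation of the target density

### 2.1 Locally identically distributed observations and the estimator

Fix real numbers $s,L>0$. The weights $r_t\ge0$ and the drift bounds $\Delta_t\ge0$ may depend on $T$. Put
$$I=\{t:r_t>0\},\qquad n=\sum_tr_t,\qquad h=n^{-1/(2s+p)},\qquad \psi=h^{2s}=(nh^p)^{-1}.$$

**Assumption 1** *We have $n\to\infty$ and, for a constant $C_0$,*
$$\sum_tr_t^2\le C_0n,\qquad \sum_tr_t\Delta_t\le C_0nh^s .$$

**Definition 1** *Let $0\le\eta_T\to0$. The observations are locally identically distributed, with target $g$ and drift profile $(\Delta_t)$, if*
$$\sum_{t\in I}r_t\big(\|f_t-g\|-\Delta_t\big)_+\le\eta_T\,nh^s. \tag{1}$$

**Definition 2** *Let $K=(K_t)_{t\in I}$ be real even functions in $L_2$ whose transforms $w_t=\tilde K_t$ are bounded. The time localized kernel estimator is*
$$\hat f_K(x)=\sum_{t\in I}K_t(x-X^t).$$

In Klemelä's estimator the $K_t$ are multiples of one kernel.

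### 2.2 Dependency concepts

Call a finite signed measure $G$ on a product space *centred* if both of its marginals vanish. Define
$$\|G\|_\beta=\sup_E|G(E)|,\qquad \|G\|_\alpha=\sup_{E,E'}|G(E\times E')|,\qquad \tilde G(\omega)=\int\cos(\omega\cdot(x-y))\,dG(x,y).$$
Neither norm increases when Markov kernels act separately on the two coordinates. Expanding the cosine and splitting each factor into positive and negative parts gives
$$|\tilde G(\omega)|\le8\|G\|_\alpha\le8\|G\|_\beta. \tag{2}$$

Let $\gamma$ stand for $\alpha$ or $\beta$. The mixing coefficient is $\gamma(X^t,X^u)=\|P_{t,u}-P_t\otimes P_u\|_\gamma$.

**Assumption 2** *For a fixed $b>0$,*
$$\sum_{t\ne u}r_tr_u\,\gamma(X^t,X^u)\le bn .$$

Let $\mathcal P_T$ consist of the pairs $(g,P)$ such that $g$ is a density with $|g|_s\le L$, and the law $P$ of the sample satisfies (1) and Assumption 2. The minimax risk over all estimators is
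$$\mathcal R_T=\inf_{\hat f}\sup_{(g,P)\in\mathcal P_T}E\|\hat f-g\|^2 .$$

**Remark 1** Data satisfying the hypotheses of Klemelä's Theorem 2 belong to such a class, with $\Delta_t=0$. His Assumption 2, or his Assumption 3 with $U=1$, bounds both $\sum r_t^2$ and the mixing sum by $O(T)$. His Assumption 1 then gives $n\asymp T$. His drift condition implies (1), because $T^{1/2}=o(nh^s)$. Finally, $g$ is the $L_2$ limit of weighted averages of the $f_t$, so $|g|_s<\infty$ by Fatou's lemma.

**Remark 2** Shrinking windows are included. For $\Delta_t=(1-t/T)^q$ with $q>0$, take $r_t=e^{-(T-t)/m}$ and $m=T^{q(2s+p)/(q(2s+p)+s)}$. Then $n\sim m$, Assumption 1 holds, and summable coefficients imply Assumption 2. Long memory is included too. If $\sum_{t\ne u}\gamma(X^t,X^u)\le b_TT$ with $1\le b_T=o(T)$, take $r_t=1/b_T$ and $b=1$.

We now define the variational problem. For an array $G=(G_{tu})_{t\ne u\in I}$ of centred measures, let $\Sigma^G(\omega)$ be the matrix with unit diagonal and off-diagonal entries $\tilde G_{tu}(\omega)$. The array is *admissible* if $G_{ut}$ is $G_{tu}$ with the coordinates exchanged, and
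$$\sum_{t\ne u}r_tr_u\|G_{tu}\|_\gamma\le bn,\qquad \Sigma^G(\omega)\succeq0\ \text{ for all }\omega .$$
With $u$ and $d_t$ ranging over real $L_2$ functions, put
$$B(K)=\sup_{|u|_s\le L,\ \|d_t\|\le\Delta_t}\Big\|\sum_{t\in I}K_t*(u+d_t)-u\Big\|,\qquad V(K)=\sup_{G\text{ admissible}}\int w^\top\Sigma^Gw\,d\mathsf m,$$
$$\mathcal V_T=\inf_K\{B(K)^2+V(K)\}.$$

Let $(g,P)\in\mathcal P_T$ and $G_{tu}=P_{t,u}-P_t\otimes P_u$. Then $\Sigma^G(\omega)$ is the real part of the covariance matrix of $(e^{i\omega\cdot X^t})_{t\in I}$ plus $\operatorname{diag}(|\tilde f_t(\omega)|^2)$. So $G$ is admissible, and by Plancherel's theorem the integrated variance of $\hat f_K$ is at most $V(K)$. Splitting $f_t-g$ into a part of norm at most $\Delta_t$ and an excess, we get
$$E\|\hat f_K-g\|^2\le\Big(B(K)+\eta_Tnh^s\max_{t\in I}\frac{\|w_t\|_\infty}{r_t}\Big)^2+V(K). \tag{3}$$

### 2.3 Results

#### 2.3.1 The minimax risk

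**Theorem 1** *Let $\gamma\in\{\alpha,\beta\}$ and $s,L,b>0$, and let Assumption 1 hold. Then*
$$\mathcal R_T\sim\mathcal V_T\asymp n^{-2s/(2s+p)},$$
*and there are kernels $K$, depending on $T$ and on the class, such that*
$$\sup_{\mathcal P_T}E\|\hat f_K-g\|^2\sim\mathcal R_T .$$

*Proof.* Let $\mathcal R_T^0$ be the minimax risk when $\eta_T=0$. By (3), $\mathcal R^0_T\le\mathcal V_T$. The choice $w_t=(r_t/n)1_{|\omega|\le1/h}$ and (2) give $\mathcal V_T\le C\psi$. The bound $\liminf\mathcal V_T/\psi>0$ follows from the deterministic inequality (16) below, whose proof does not use the present theorem. It is therefore enough to work up to errors $o(\psi)$.

We fix a small $\delta>0$, then a much smaller $\varepsilon>0$, and let $T\to\infty$. Constants $C$ depend only on $s,p,L,b,C_0$, and constants $C_\delta$ also on $\delta$. The symbols $O$ and $o$ refer to fixed $\delta$ and $\varepsilon$. We write $x=o_*(y)$ when
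$$\lim_{\delta\to0}\ \limsup_{\varepsilon\to0}\ \limsup_{T\to\infty}|x/y|=0 .$$

We introduce a finite game, bound the risk of a kernel estimator by its value, and show that no estimator does better.

**Groups.** Cut $[0,1/\varepsilon]^2$ into $M_\varepsilon$ disjoint squares of side at most $\varepsilon$, and sort the indices $t\in I$ by the position of $(r_t,\Delta_t/h^s)$. Let $I_1,\dots,I_M$ be the groups whose total weight is at least $\varepsilon n/M_\varepsilon$. Let $I_0$ contain all other indices in $\{1,\dots,T\}$. Put $R_c=\sum_{t\in I_c}r_t$. For $c\ge1$ and $t\in I_c$, put
$$n_c=|I_c|,\qquad q_c=R_c/n,\qquad D_c=\min_{t\in I_c}\Delta_t,\qquad \pi_t=r_t/R_c .$$
Sums over $c$ run from $1$ to $M$ unless stated otherwise. Assumption 1 and Markov's inequality give
$$R_0\le C\varepsilon n,\qquad \sum_cq_c\ge\tfrac12,\qquad \sum_cq_cD_c\le C_0h^s,\qquad \sum_c\frac{R_c^2}{n_c}\le C_0n. \tag{4}$$
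Also $1/n_c\le1/(\varepsilon R_c)=O(1/n)$ and $D_c\le h^s/\varepsilon$.

**Frequencies.** Choose $\ell=\ell(\delta)$ and $\chi\in C_c^\infty(\mathbf R^p)$ such that
$$0\le\chi\le1,\qquad \sum_{m\in\mathbf Z^p}\chi(x+\ell m)=1,\qquad \int\chi^2\ge(1-\delta)\ell^p,$$
and such that the density $g_0=\ell^{-p}\chi$ has $|g_0|_s\le\delta$. A smoothed indicator of the unit cube, dilated by a large $\ell$, will do.

Let $\Omega=(2\pi/\ell)\mathbf Z^p$. Call $k\in\Omega$ *low* if $0<|k|\le\delta/h$, *middle* if $\delta/h<|k|\le1/(\delta h)$, and *high* if $|k|>1/(\delta h)$. Let $\Omega_*$ be the set of low and middle frequencies.

Take an odd integer $N\sim h^{-1}\log n$. Let $\mathbf G$ be the grid of mesh $\ell/N$ in the torus $\mathbf R^p/\ell\mathbf Z^p$. It has $J=N^p$ points, and $J/n\sim\psi\log^pn$. Let $\Omega_N\supset\Omega_*$ consist of the nonzero $k\in\Omega$ with $\max_i|k_i|<\pi N/\ell$. The functions
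$$e_k(x)=\cos(k\cdot x)+\sin(k\cdot x),\qquad k\in\Omega_N,$$
are centred and orthonormal for the uniform probability, both on the torus and on $\mathbf G$.

For an even real sequence $x=(x_k)_{k\in\Omega_N}$, define a centred measure on $\mathbf G^2$ by
$$G[x](i,j)=J^{-2}\sum_kx_k\cos(k\cdot(i-j))=J^{-2}\sum_kx_ke_k(i)e_k(j),$$
and put $[x]=\|G[x]\|_\gamma$. The cosine transform of $G[x]$ at $k$ is $x_k$, so $|x_k|\le8[x]$ by (2). For the constant sequence, $G[1](i,j)=J^{-1}1_{i=j}-J^{-2}$, so $[1]\le1$.

Let $F$ be the probability density with characteristic function $\operatorname{tri}(x)=\prod_i(1-|x_i|)_+$. Choose $A_0$ with $\int_{|v|\le A_0}F\ge1-\delta/2$, and put
$$H=A_0h/\delta^2,\qquad F_H(v)=H^pF(Hv),\qquad \phi(v)=F_H(v)1_{|v|\le\delta^2/h}.$$
The functions
$$\Lambda_k(\omega)=\frac{\phi(\omega-k)}{\sum_{k'\in\Omega}\phi(\omega-k')},\qquad k\in\Omega,$$
form a partition of unity. The denominators are Riemann sums and converge uniformly to $(\ell/2\pi)^p\int_{|v|\le A_0}F$. Hence, for some $A=A(\delta)$,
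$$\Lambda_k\,d\mathsf m\le(1+\delta)\ell^{-p}F_H(\omega-k)\,d\omega,\qquad \ell^p\Lambda_k\le Ah^p. \tag{5}$$

**A finite game.** Let $\Theta$ be the set of pairs $\theta=(S,\Gamma)$ of even sequences of real positive semidefinite matrices with the following properties.

The matrices $S_k$, $k\in\Omega_*$, are indexed by $0,\dots,M$. They have $S_{k,00}=0$ for low $k$, and
$$\begin{aligned}
\ell^{-p}\sum_k|k|^{2s}S_{k,00}&\le L^2,&\qquad |k|^{2s}S_{k,00}&\le Ah^pL^2,\\
\ell^{-p}\sum_kS_{k,cc}&\le D_c^2,& S_{k,cc}&\le Ah^pD_c^2\quad(c\ge1).
\end{aligned}\tag{6}$$
The matrices $\Gamma_k$, $k\in\Omega_N$, are indexed by $1,\dots,M$, and
$$\sum_{c,c'}R_cR_{c'}\big[\Gamma_{\cdot,cc'}-1_{c=c'}/n_c\big]\le bn. \tag{7}$$
The set $\Theta$ is convex and compact. All matrix entries are $O(1/n)$, uniformly over $\Theta$.

For $a\in\mathbf R^M$, put $\bar a=(\sum_ca_c-1,a_1,\dots,a_M)$ and
$$Q_k(a)=\bar a^\top S_k\bar a+a^\top\Gamma_ka,\qquad \Phi_k=\min_a\Big\{Q_k(a)+\delta\sum_ca_c^2/R_c\Big\}.$$
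For low $k$, the minimum is restricted to $\sum_ca_c=1$.

For middle $k$, the choice $a=0$ gives $\Phi_k\le S_{k,00}\le C_\delta/n$. For low $k$, use $a^\circ=(q_c/\sum_{c'}q_{c'})_c$, which has $a^\circ_c\le2q_c$. By (4) and (7), the noise term and the penalty are at most $C/n$. By (4), (6) and the Cauchy–Schwarz inequality, the signal term is at most $C_\delta/n$, and its sum over $k$ is at most $C\ell^p\psi$. Thus, for some $A'=A'(\delta)$,
$$\Phi_k\le A'/n,\qquad \ell^{-p}\sum_{k\text{ low}}\Phi_k\le C\psi. \tag{8}$$

Let $\mathcal A$ be the set of even sequences $(a_k)_{k\in\Omega_*}$ in $\mathbf R^M$ such that $\sum_ca_{kc}=1$ for low $k$, and
$$\sum_ca_{kc}^2/q_c\le A'':=\max(2,A'/\delta)\quad\text{for all }k.$$
By (8), the minimizers defining the $\Phi_k$ form an element of $\mathcal A$. The function $Q(a,\theta)=\ell^{-p}\sum_{k\in\Omega_*}Q_k(a_k)$ is convex in $a$ and linear in $\theta$. The minimax theorem gives
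$$\mathsf v:=\min_{\mathcal A}\max_\Theta Q=\max_\Theta\min_{\mathcal A}Q\le\max_\Theta\ \ell^{-p}\sum_{k\in\Omega_*}\Phi_k. \tag{9}$$

Let $a\in\mathcal A$ attain the first minimum. Extend it by $a_0=a^\circ$ and by $a_k=0$ for high $k$. Our kernels are given by
$$w_t=\pi_tW_c\quad(t\in I_c,\ c\ge1),\qquad W_c=\sum_{k\in\Omega}\Lambda_ka_{kc},$$
and $w_t=0$ on $I_0$. Then $\sum_cW_c^2/q_c\le A''$ and $\max_t\|w_t\|_\infty/r_t=O(1/n)$.

**Bias.** Let $u$ and $(d_t)$ be as in the definition of $B$. Write $\sum_{t\in I_c}\pi_td_t=d^c+d'^c$, with $\|d^c\|\le D_c$ and $\|d'^c\|\le\varepsilon h^s$. By the Cauchy–Schwarz inequality, the functions $d'^c$ change the norm of the bias by at most $\sqrt{A''}\,\varepsilon h^s$.

The remaining bias has Fourier transform $\sum_k\Lambda_k\bar a_k^\top y$, where $y=(\tilde u,\tilde d^1,\dots,\tilde d^M)$. By Jensen's inequality, its squared norm is at most
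$$\ell^{-p}\sum_{k\in\Omega}\bar a_k^\top S_k\bar a_k,\qquad S_k=\ell^p\int\Lambda_k\operatorname{Re}(yy^*)\,d\mathsf m .$$
For $|k|\le\delta/h$, the first entry of $\bar a_k$ vanishes, so we may replace row and column $0$ of $S_k$ by zeros. For $|k|>\delta/h$, we have $|\omega|\ge(1-\delta)|k|$ on the support of $\Lambda_k$. This, (5) and $\sum_k\Lambda_k=1$ show that $(1-\delta)^{2s}S$ satisfies (6). They also show that the high frequencies contribute at most $C\delta^{2s}\psi$, and that $k=0$ contributes $O(1/n)$.

**Variance.** Let $G$ be admissible, and put
$$\sigma_c=\sum_{t\in I_c}\pi_t^2,\qquad G^{cc'}=\sum_{t\in I_c,\ u\in I_{c'},\ t\ne u}\pi_t\pi_uG_{tu}.$$
Then $\sum R_cR_{c'}\|G^{cc'}\|_\gamma\le bn$. The matrix $\Sigma(\omega)=\operatorname{diag}(\sigma_c)+(\tilde G^{cc'}(\omega))$ is positive semidefinite, and $w^\top\Sigma^Gw=W^\top\Sigma W$. Jensen's inequality and (5) give
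$$\int W^\top\Sigma W\,d\mathsf m\le(1+\delta)\ell^{-p}\sum_{k\in\Omega}a_k^\top\bar\Sigma(k)a_k, \tag{10}$$
where $\bar\Sigma=\Sigma*F_H\succeq0$ has entries
$$\bar\Sigma_{cc'}(k)=1_{c=c'}\sigma_c+\int\cos(k\cdot(x-y))\operatorname{tri}\Big(\frac{x-y}H\Big)\,dG^{cc'}(x,y).$$
The term $k=0$ in (10) is $O(1/n)$.

We next move $G$ to the grid without increasing its norm. Tile $\mathbf R^p$ by cubes of side $H$, with a uniform random shift. Two points $x,y$ then share a cube with probability $\operatorname{tri}((x-y)/H)$. Give each cube an independent uniform point of the torus, and let $\Upsilon(x)$ be the point given to the cube containing $x$. With an independent random sign $\varsigma$, and with $\operatorname{rd}$ denoting rounding to $\mathbf G$, put
$$\Pi(x)=\varsigma\operatorname{rd}(x+\Upsilon(x)).$$

The expected image of $G^{cc'}$ under $\Pi\times\Pi$ is centred. It is invariant under simultaneous translations and reflection of the two coordinates. It therefore equals $G[x^{cc'}]$ for an even sequence $x^{cc'}$. Each image has norm at most $\|G^{cc'}\|_\gamma$, so $[x^{cc'}]\le\|G^{cc'}\|_\gamma$.

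For $k\in\Omega_N$, expand $e^{ik\cdot\operatorname{rd}(y)}=\sum_{k'\in\Omega}m_{kk'}e^{ik'\cdot y}$ on the torus. Then $\sum_{k'}|m_{kk'}|^2=1$. Also $|m_{kk}|\to1$ uniformly on $\Omega_*$, because there $|k|\ell/N\to0$. Points in different cubes have independent uniform images. Hence Parseval's identity gives
$$E\cos\big(k\cdot(\Pi x-\Pi y)\big)=\operatorname{tri}\Big(\frac{x-y}H\Big)\sum_{k'}|m_{kk'}|^2\cos(k'\cdot(x-y)).$$
Integrating against $G^{cc'}$, we obtain
$$\Gamma_k:=\operatorname{diag}(\sigma_c)+(x_k^{cc'})=\sum_{k'}|m_{kk'}|^2\bar\Sigma(k')\succeq|m_{kk}|^2\bar\Sigma(k)\succeq0 .$$

The weights within a group differ by at most $\varepsilon$, so
$$0\le R_c^2(\sigma_c-1/n_c)=\sum_{t\in I_c}r_t(r_t-R_c/n_c)\le\varepsilon R_c .$$
Thus $\Gamma$ satisfies (7) with $b+\varepsilon$ in place of $b$. The sequence $(b\Gamma_k+\varepsilon\operatorname{diag}(1/n_c))/(b+\varepsilon)$ satisfies (7) itself, and dominates $b\Gamma_k/(b+\varepsilon)$.

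The constraints on $S$ and on $\Gamma$ are separate, so the bias and variance bounds combine to give
$$B(K)^2+V(K)\le(1+o_*(1))\,\mathsf v+o_*(\psi). \tag{11}$$

**A Gaussian experiment.** For the lower bound, fix $(S,\Gamma)\in\Theta$ and put $\lambda=1-\delta^{\min(s,1)/2}$. The following centred Gaussian vectors are independent over $k$, and the noise is independent of the signal.

- *Signal.* For middle $k$, the vector $(U_k,Z_{k1},\dots,Z_{kM})$ has covariance $S_k$. For low $k$, the $Z_{kc}$ have covariances $S_{k,cc'}$, and $U_k$ is independent of them with variance $\delta^{-s}\Phi_k$. Outside $\Omega_*$ the signal is zero. We set $Z_{k0}=0$.
- *Noise.* For $k\in\Omega_N$, the vector $(\xi_{k1},\dots,\xi_{kM})$ has covariance
$$\Gamma_k+\operatorname{diag}\big(\delta/R_c+(\lambda^{-2}-1)/n_c\big),$$
and $\xi_{k0}$ is independent of it with variance $1/(\varepsilon n)$.

The observation $Y$ consists of all $Y_{kc}=U_k+Z_{kc}+\xi_{kc}$, $0\le c\le M$.

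For Gaussian vectors, conditional variance is the least linear prediction error. Given $Y_{k1},\dots,Y_{kM}$, the variance of $U_k$ is therefore at least $\Phi_k$ for middle $k$. For low $k$ it is at least
$$\min_x\{(1-x)^2\delta^{-s}\Phi_k+x^2\Phi_k\}=\Phi_k/(1+\delta^s).$$
Observing $Y_{k0}$ adds $\varepsilon n$ to the reciprocal of the variance. By (8),
$$\operatorname{Var}(U_k\mid Y)\ge\Phi_k/(1+\delta^s+\varepsilon A'). \tag{12}$$

**Densities.** Let $\varphi_k=\prod_i\big(1-\ell|k_i|/(\pi(N+1))\big)$. These are the Fourier coefficients of a Fejér probability density on the torus. They lie in $[0,1]$ and tend to one uniformly on $\Omega_*$.

Define a Markov kernel from $\mathbf G$ to $\mathbf R^p$ as follows. Add a Fejér variable to the grid point, obtaining a point $x$ of the torus. Then output $x+\ell m$ with probability $\chi(x+\ell m)$. This kernel maps the law $J^{-1}(1+\sum z_ke_k)$ to the density $g_0(1+\sum\varphi_kz_ke_k)$. Accordingly, put
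$$g=g_0\Big(1+\lambda\sum_k\varphi_kU_ke_k\Big),\qquad f^c=g_0\Big(1+\lambda\sum_k\varphi_k(U_k+Z_{kc})e_k\Big),$$
so that $f^0=g$.

Let $E_1$ be the event, determined by the signal, on which
$$\max_{0\le c\le M,\ j\in\mathbf G}\Big|\sum_k(U_k+Z_{kc})e_k(j)\Big|\le\frac1{\log n},$$
$$|g|_s\le L,\qquad \|f^c-g\|\le D_c\ \ (c\ge1),\qquad \|g-g_0\|\le A'''h^s .$$
Here $A'''=A'''(\delta)$ is a large constant. Let $E_2$ be the event that $|\sum_k\xi_{kc}e_k(j)|\le1/\log n$ for all $0\le c\le M$ and $j\in\mathbf G$.

The sums over $k$ in these events are Gaussian with variance $O(J/n)=O(\psi\log^pn)$. By a union bound, the first condition of $E_1$ and the event $E_2$ fail with probability smaller than any power of $1/n$.

For the other conditions, (6) and (8) give the following moments.

- The sum $\ell^{-p}\sum_kZ_{kc}^2$ has mean at most $D_c^2$ and variance $O(h^pD_c^4)$.
- The sum $\ell^{-p}\sum_k|k|^{2s}U_k^2$ has mean at most $L^2+C\delta^s$ and variance $O(h^p)$.
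- The sum $\ell^{-p}\sum_kU_k^2$ has mean at most $C_\delta\psi$ and variance $O(h^p\psi^2)$.

Apply Chebyshev's inequality and Lemma 1 below. They give
$$|g|_s\le\delta+\lambda(L^2+C\delta^s)^{1/2}+o_P(1),$$
and the constant on the right is less than $L$ for small $\delta$. As $\lambda<1$, the last two conditions also hold with probability tending to one. Thus $P(E_1\cap E_2)\to1$.

**The sample.** Put
$$y_c(j)=J^{-1}\Big(1+\lambda\sum_kY_{kc}e_k(j)\Big),\qquad j\in\mathbf G,\quad 0\le c\le M.$$
When all the $y_c$ are probability vectors, we generate labels in $\mathbf G$, independently for the different groups.

- The labels in $I_0$ are drawn independently from $y_0$.
- For $c\ge1$, put $\lfloor n_cy_c(j)\rfloor$ points at each $j$. At most $J$ of the $n_c$ points remain. Place them independently, with probabilities proportional to the fractional parts of the $n_cy_c(j)$. Assign the resulting $n_c$ points to $I_c$ by a uniform random permutation.

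The observations $X^t$ are obtained by applying the Markov kernel independently to each label. If some $y_c$ has a negative entry, we output an arbitrary fixed sample. The sample is thus a randomized function of $Y$.

Fix a signal in $E_1$, and run this construction with $\xi1_{E_2}$ in place of $\xi$. We claim that the resulting law, together with $g$, belongs to $\mathcal P_T$ with $\eta_T=0$.

All $y_c$ are now probability vectors. The event $E_2$ is symmetric, so the noise is still centred. Given $y_c$, the count $\nu_c(j)$ of points at $j$ has mean $n_cy_c(j)$. A label in $I_c$ therefore has law $\bar y_c=Ey_c$, and $X^t$ has density $f^c$. This proves (1).

To check Assumption 2, put $\Xi_{cc'}(i,j)=\operatorname{Cov}(y_c(i),y_{c'}(j))$. For two labels in different groups, or two labels in $I_0$, the joint law minus the product of the marginals is $\Xi_{cc'}$. Two labels in the same group $c\ge1$ have joint law
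$$\frac{E\{\nu_c(i)\nu_c(j)-1_{i=j}\nu_c(i)\}}{n_c(n_c-1)}.$$
For them the difference is
$$\frac{n_c}{n_c-1}\Big\{\Xi_{cc}-\frac{\operatorname{diag}\bar y_c-\bar y_c\otimes\bar y_c}{n_c}+\frac{\Xi'_c}{n_c^2}\Big\}.$$
Here $\Xi'_c$ is the expected conditional covariance matrix of the counts. It comes from at most $J$ multinomial trials, so its entries have absolute sum at most $2J=o(n)$.

The first condition of $E_1$ shows that $\operatorname{diag}\bar y_c-\bar y_c\otimes\bar y_c$ differs from $G[1]$ by $O(1/\log n)$ in total variation. By the Cauchy–Schwarz inequality, truncating the noise changes $\Xi_{cc'}$ by $o(1/n)$ in total variation. Up to $o(1/n)$, the joint law minus the product law is therefore
$$\begin{cases}
\lambda^2G\big[\Gamma_{\cdot,cc'}-1_{c=c'}/n_c+1_{c=c'}\delta/R_c\big],&c,c'\ge1,\\[2pt]
\lambda^2G[1]/(\varepsilon n),&c=c'=0,\\[2pt]
0,&\text{otherwise.}
\end{cases}$$
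The Markov kernel does not increase the mixing coefficients. By (4) and (7),
$$\sum_{t\ne u}r_tr_u\gamma(X^t,X^u)\le\lambda^2(b+\delta)n+C\varepsilon n+o(n)\le bn,$$
because $\lambda^2(b+\delta)<b$ for small $\delta$, and $\varepsilon$ is chosen after $\delta$. This proves the claim.

**The Bayes risk.** Take any estimator and project it in $L_2$ on the ball with centre $g_0$ and radius $A'''h^s$. Call the result $\hat f$. The projection does not increase the loss on $E_1$. The truncated and untruncated samples agree on $E_2$. By the claim, the maximal risk of the original estimator is at least
$$E\big(1_{E_1\cap E_2}\|\hat f-g\|^2\big),$$
computed with the untruncated sample. Since $E\|\hat f-g\|^4=O(\psi^2)$, removing the indicator changes this by $o(\psi)$.

The $U_k$ are independent given $Y$, their conditional variances are even in $k$, and $e_k^2+e_{-k}^2=2$. Hence
$$E\|\hat f-g\|^2\ge\int\operatorname{Var}(g(x)\mid Y)\,dx=\lambda^2\|g_0\|^2\sum_k\varphi_k^2\operatorname{Var}(U_k\mid Y).$$
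We have $\|g_0\|^2\ge(1-\delta)\ell^{-p}$, and all estimates were uniform over $\Theta$. By (9) and (12),
$$\mathcal R^0_T\ge(1-o_*(1))\,\mathsf v-o(\psi). \tag{13}$$

**Conclusion.** Inequalities (11) and (13), with $\mathcal R_T^0\le\mathcal V_T\le C\psi$, give
$$\mathcal R_T^0\le\mathcal V_T\le B(K)^2+V(K)\le\mathcal R_T^0+o_*(\psi).$$
Since $\max_t\|w_t\|_\infty/r_t=O(1/n)$ and $\eta_T\to0$, (3) gives
$$\mathcal R_T^0\le\mathcal R_T\le\sup_{\mathcal P_T}E\|\hat f_K-g\|^2\le\mathcal R_T^0+o_*(\psi).$$
A diagonal choice of $\delta=\delta_T$ and $\varepsilon=\varepsilon_T$ finishes the proof. $\square$

The lemma used above is proved in the Appendix.

**Lemma 1** *For $v=\ell^{-p}\sum_{k\in\Omega_*}z_ke_k$ we have $\|\chi v\|^2\le\ell^{-p}\sum_kz_k^2$ and*
$$|\chi v|_s\le\Big(\ell^{-p}\sum_k|k|^{2s}z_k^2\Big)^{1/2}+C_\delta h^{-(s-1)_+}\Big(\sum_kz_k^2\Big)^{1/2}.$$

#### 2.3.2 The constant for a uniform window

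For a single kernel $K$ as in Definition 2, and for $\kappa\ge0$ and $\rho>0$, put
$$B_\kappa(K)^2=\inf_{0<\theta<1}\operatorname*{ess\,sup}_\omega\left\{\frac{L^2(1-\tilde K(\omega))^2}{\theta|\omega|^{2s}}+\frac{\kappa^2\tilde K(\omega)^2}{1-\theta}\right\},$$
$$V_\gamma(K)=\sup\Big\{\int\tilde K^2(\rho+\tilde G)\,d\mathsf m:\ G\text{ centred},\ \|G\|_\gamma\le b,\ \rho+\tilde G\ge0\Big\}.$$

**Theorem 2** *Let $r_t=\rho$ and $\Delta_t=\kappa h^s$ for $t\in I$. Here $\kappa\ge0$ is fixed, $\rho\in(0,1]$ may depend on $T$, and $n=\rho|I|\to\infty$. Then*
$$\mathcal R_T\sim C_\gamma\,n^{-2s/(2s+p)},\qquad C_\gamma=\inf_K\{B_\kappa(K)^2+V_\gamma(K)\},$$
*and this risk is attained with equal kernels $K_t$. For $\beta$-mixing,*
$$V_\beta(K)=\rho\|K\|^2+\frac b2\sup_z\|K-K(\cdot+z)\|^2. \tag{14}$$
*The same asymptotics hold if (1) is replaced by $|I|^{-1}\sum_{t\in I}\|f_t-g\|\le\kappa h^s$.*

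*Proof.* Let $m=|I|$. The functional $B^2+V$ is convex and invariant under permutations of $I$. We may therefore take $K_t=m^{-1}h^{-p}K(\cdot/h)$ for all $t\in I$. Averaging the kernels from the proof of Theorem 1 preserves their bound on $\|w_t\|_\infty$, so equal kernels attain the risk.

**Bias.** By scaling and duality in $L_2$,
$$B=h^s\sup_{\|v\|=1}\big(L\sqrt{x_v}+\kappa\sqrt{y_v}\big),$$
where
$$x_v=\int\frac{(1-\tilde K)^2}{|\omega|^{2s}}|\tilde v|^2d\mathsf m,\qquad y_v=\int\tilde K^2|\tilde v|^2d\mathsf m .$$
If $x_v$ is unbounded, both $B$ and $B_\kappa$ are infinite. Otherwise the pairs $(x_v,y_v)$ form a bounded convex set. We have
$$(L\sqrt x+\kappa\sqrt y)^2=\inf_{0<\theta<1}\Big\{\frac{L^2x}\theta+\frac{\kappa^2y}{1-\theta}\Big\}.$$
The minimax theorem, applied on the closure of that set, gives $B^2=\psi B_\kappa(K)^2$.

**Variance.** Averaging over permutations reduces an admissible array to one with all $G_{tu}$ equal. Write their common value as $G/(\rho(m-1))$. The mixing bound becomes $\|G\|_\gamma\le b$.

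The eigenvalues of the matrix in the definition of admissibility are $1+\tilde G/\rho$ and $1-\tilde G/(n-\rho)$. The second is positive for large $n$, by (2). Symmetrizing $G$ does not change $\tilde G$ or increase the norm, and dilations preserve the norm. Hence $V=\psi V_\gamma(K)$ and $\mathcal V_T=C_\gamma\psi$. Theorem 1 gives the first assertion.

For centred $G$,
$$\int\tilde K^2\tilde G\,d\mathsf m=\int(K*K)(x-y)\,dG\le\|G\|_\beta\big(\sup K*K-\inf K*K\big). \tag{15}$$
The last factor equals $\frac12\sup_z\|K-K(\cdot+z)\|^2$. With $\delta_z$ denoting a point mass, the measures
$$G^z=\tfrac12(\delta_0-\delta_z)\otimes(\delta_0-\delta_z)$$
have $\|G^z\|_\beta\le1$ and $\tilde G^z=1-\cos(\omega\cdot z)\ge0$. The measures $bG^z$ approach equality in (15), which proves (14).

The class with averaged drift contains the class with $\eta_T=0$. With equal kernels, the bias depends only on the average of the $f_t$. The minimax risk of this class therefore lies between $\mathcal R^0_T$ and $\mathcal V_T$. $\square$

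**Remark 3** Letting $\omega\to0$ in the definition of $B_\kappa$ shows that $C_\gamma\ge\kappa^2$. Thus, for $r_t\equiv1$, Klemelä's drift bound $O(T^{-1/2})$ can be relaxed to $O(T^{-s/(2s+p)})$, and no further, without changing the rate.

#### 2.3.3 Comparison with Pinsker's constant

Let $k_\mu(\omega)=(1-\mu|\omega|^s)_+$. Pinsker's constant is
$$C_{\mathrm P}=\min_{\mu>0}\Big\{L^2\mu^2+\int k_\mu^2\,d\mathsf m\Big\}.$$
The integral is a multiple of $\mu^{-p/s}$, so the minimizer $\mu_0$ is unique. Define a level $r_*>0$, an effective sample size $n_*$, and weights $p_t^*$ by
$$\sum_tr_t(r_*-r_t)_+=bn,\qquad n_*=\sum_t\min(r_t/r_*,1),\qquad p_t^*=\frac{\min(r_t,r_*)}{r_*n_*}.$$

**Theorem 3** *Let Assumption 1 hold, with $\gamma=\beta$ and $\Delta_t=0$. Put $\mathcal R_T^{\mathrm P}=C_{\mathrm P}\,n_*^{-2s/(2s+p)}$.*

1. *If $(1-|\omega|^s)_+^2$ is positive definite on $\mathbf R^p$, then $\mathcal R_T\sim\mathcal R_T^{\mathrm P}$. This risk is attained by $w_t=p_t^*k_\mu$ with $\mu=\mu_0n_*^{-s/(2s+p)}$.*
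2. *Otherwise,*
$$1<\liminf_{T\to\infty}\frac{\mathcal R_T}{\mathcal R_T^{\mathrm P}}\le\limsup_{T\to\infty}\frac{\mathcal R_T}{\mathcal R_T^{\mathrm P}}\le2^{2s/(2s+p)} .$$

*For integer $s$, the first case occurs if and only if $s=1$ and $p\le3$.*

*Proof.* Assumption 1 gives $b\le r_*\le b+C_0$. For $t\in I$, put $z_t=(r_*-r_t)_+/\sqrt{bn}$. Direct substitution gives
$$\sum_tr_tz_t=\sqrt{bn},\qquad z^\top p^*=\frac{\sqrt{bn}}{r_*n_*},\qquad (\mathrm{Id}+zz^\top)p^*=\frac{\mathbf 1}{n_*}.$$
So $p^*$ minimizes $w^\top(\mathrm{Id}+zz^\top)w$ subject to $\sum w_t=1$, and the minimum is $1/n_*$. Comparison with $w_t=r_t/n$ gives $n_*\ge n/(C_0+b)$. Also $n_*\le n/r_*$. Hence $n_*\asymp n$, and
$$\vartheta:=n_*(z^\top p^*)^2\in[\,b/(b+C_0),\,1\,].$$

**Upper bound.** Take $w_t=p_t^*k_\mu$, and let $K$ have transform $k_\mu$. Then $B\le L\mu$, and (15) gives
$$V\le\|K\|^2\sum_tp_t^{*2}+\frac{bn}{(r_*n_*)^2}\big(\|K\|^2-\inf K*K\big).$$
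Here $\sum_tp_t^{*2}+bn/(r_*n_*)^2=1/n_*$. If $k_\mu^2$ is positive definite, then $K*K\ge0$ and $V\le\|K\|^2/n_*$. In every case $V\le2\|K\|^2/n_*$. Optimizing $\mu$ and applying (3) gives both upper bounds.

**Lower bound.** Let $|y|\le1/2$. Write $w=Wp^*+w'$, where $W=\sum_tw_t$. Since $\sum_tw'_t=0$,
$$w^\top(\mathrm{Id}+zz^\top)w\ge W^2/n_*+(z^\top w')^2 .$$
Adding $y(z^\top w)^2$ and minimizing over the number $z^\top w'$ gives
$$w^\top\big(\mathrm{Id}+(1+y)zz^\top\big)w\ge\frac{W^2}{n_*}\Big(1+\frac{\vartheta y}{1+y}\Big).$$

Take $G_{tu}=z_tz_u\int G^x\,\nu(dx)$, where $\nu$ is a probability measure on $\mathbf R^p$. Put
$$\zeta(\omega)=1-\int\cos(\omega\cdot x)\,\nu(dx)\in[0,2].$$
Then
$$\Sigma^G\succeq\big(1-2\max_tz_t^2\big)(\mathrm{Id}+\zeta zz^\top),\qquad \max_tz_t^2=O(1/n).$$
The array is therefore admissible for large $T$, for either choice of $\gamma$.

Choose $\nu=\epsilon\delta_{x_0}+(1-\epsilon)\mathcal N(0,\sigma^2\mathrm{Id})$ with $0\le\epsilon\le1/2$, and let $\sigma\to\infty$. Then $\zeta\to1+y$ almost everywhere, where $y(\omega)=-\epsilon\cos(\omega\cdot x_0)$.

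For any kernels with finite bias, put $\mu=\operatorname{ess\,sup}|1-W(\omega)|/|\omega|^s$. Then $B\ge L\mu$ and $|W|\ge k_\mu$. Fatou's lemma, followed by a rescaling of $\omega$, $\mu$ and $x_0$, gives
$$\mathcal V_T\ge(1-o(1))\,n_*^{-2s/(2s+p)}\inf_{\mu>0}\Big\{L^2\mu^2+\int k_\mu^2\Big(1+\frac{\vartheta y}{1+y}\Big)d\mathsf m\Big\} \tag{16}$$
for every $\epsilon\in[0,1/2]$ and $x_0$. This argument is valid for every drift profile. With $\epsilon=0$ it gives $\mathcal V_T\ge(1-o(1))\mathcal R_T^{\mathrm P}$, which is the bound used in Theorem 1. Part 1 now follows from Theorem 1.

Suppose that $k_{\mu_0}^2$ is not positive definite. Then $\int k_{\mu_0}^2\cos(\omega\cdot x_0)\,d\mathsf m<0$ for some $x_0$. On a neighbourhood of $\mu_0$, the integral $\int k_\mu^2y/(1+y)\,d\mathsf m$ is at least $c\epsilon-C\epsilon^2$, with $c>0$. Outside this neighbourhood, the unperturbed expression in (16) exceeds $C_{\mathrm P}$ by a fixed amount, and the perturbation multiplies it by at least $1-2\epsilon$. Since $\vartheta$ is bounded away from zero, a small fixed $\epsilon$ proves Part 2.

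**Integer smoothness.** The function $(1-|\omega|)_+^a$ is positive definite on $\mathbf R^p$ if and only if $a\ge(p+1)/2$ (Askey 1973, Golubov 1981; see Gneiting 2001). This settles $s=1$.

For $s\ge2$, suppose that the restriction of $k_1^2$ to a line through the origin is a characteristic function. Its second derivative at zero vanishes if $s>2$, and its sixth derivative vanishes if $s=2$. The corresponding law would be concentrated at zero, which is impossible since $k_1^2$ is not constant. $\square$

**Remark 4** In the first case of Theorem 3, optimal time weights are obtained by truncating the rate function. For example, let $r_t=t/T$ and $b\le1/3$. Then $r_*\to(3b)^{1/3}$ and $n_*\sim T(1-r_*/2)$.

## 3 Consecutive observations

Fix lags $0<k_1<\dots<k_l$ and form the vectors
$$Y^i=(X^i,X^{i+k_1},\dots,X^{i+k_l})\in\mathbf R^d,\qquad d=(l+1)p .$$
Theorem 1, applied in dimension $d$, gives the following bound.

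**Corollary 1** *Suppose that the sequence $(Y^i)$ satisfies Definition 1 and Assumptions 1 and 2 in dimension $d$, with a target density $g$ such that $|g|_s\le L$. Then the estimator of Theorem 1 satisfies*
$$E\|\hat f_K-g\|^2\le(1+o(1))\mathcal V_T=O\big(n^{-2s/(2s+d)}\big).$$

Suppose that the $r_i$ are bounded and that the strong mixing coefficients $\alpha_X(j)$ between the past and the future of $(X^t)$ are summable. Then Assumption 2 holds with $\gamma=\alpha$, because $\alpha(Y^i,Y^j)\le\alpha_X(|i-j|-k_l)$ for $|i-j|>k_l$.

The absence of a condition on joint densities matters here. The vectors $Y^i$ and $Y^{i+k_1}$ share a coordinate block, so they never have a joint density.

Corollary 1 is only an upper bound. The least favourable samples of Theorem 1 need not consist of overlapping vectors.

## A Proof of Lemma 1

The function $v$ is periodic, $\chi^2\le\chi$, and the translates of $\chi$ sum to one. Hence
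$$\|\chi v\|^2\le\int_{[0,\ell]^p}v^2=\ell^{-p}\sum_kz_k^2 .$$

Write $v=\sum_kc_ke^{-ik\cdot x}$, so that $\sum|c_k|^2=\ell^{-2p}\sum z_k^2$. Then
$$|\omega|^s\,\widetilde{\chi v}(\omega)=\sum_k|k|^sc_k\tilde\chi(\omega-k)+\sum_k(|\omega|^s-|k|^s)c_k\tilde\chi(\omega-k).$$
The first sum is the transform of $\chi\,\ell^{-p}\sum_k|k|^sz_ke_k$. By the inequality just proved, its norm is at most $(\ell^{-p}\sum|k|^{2s}z_k^2)^{1/2}$.

For $|k|\le1/(\delta h)$,
$$\big||\omega|^s-|k|^s\big|\le C_\delta h^{-(s-1)_+}(1+|\omega-k|)^{s+1}.$$
This follows from subadditivity of $x^s$ if $s\le1$, and from the mean value theorem if $s>1$. The function $\varrho(\omega)=(1+|\omega|)^{s+1}|\tilde\chi(\omega)|$ decreases rapidly. By the Cauchy–Schwarz inequality,
$$\int\Big(\sum_k|c_k|\varrho(\omega-k)\Big)^2d\mathsf m\le\Big(\sup_\omega\sum_k\varrho(\omega-k)\Big)\Big(\int\varrho\,d\mathsf m\Big)\sum_k|c_k|^2\le C_\delta\sum_kz_k^2 .$$
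This bounds the second sum and completes the proof. $\square$
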